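# On the Minimal Convex Majorants of the Duality Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fitzpatrick function of a maximal monotone operator is minimal among the convex majorants of the duality product. Martínez-Legaz and Svaiter proved that in a reflexive Banach space there are no other minimal majorants, and the general case was left open. We determine them in every Hausdorff locally convex space: a convex majorant is minimal if, and only if, it is the limit of the Fitzpatrick functions of its own $\varepsilon$-enlargements. Among Fréchet spaces, the limit can be dispensed with exactly in the reflexive Banach spaces. Every other Fréchet space carries a minimal majorant which nowhere touches the duality product. We also prove a sum theorem for minimal majorants, under an interiority condition, when the second summand factors through a finite dimensional space. This space cannot be replaced by $\ell^2$.

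*Mathematics Subject Classification:* 47H05, 46A55, 46B10, 47N10

## 1. Introduction

Fitzpatrick [6] showed that a maximal monotone operator is the set where a certain convex function touches the duality product from above. How faithfully such functions reflect maximal monotonicity has been examined in two ways. At the level of sets, the smallest representable extension of a monotone operator is the intersection of its maximal monotone extensions. This was proved in finite dimensions in [10] and, apart from an affine exception, in locally convex spaces by Bueno, Martínez-Legaz and Svaiter [3]. At the level of functions, the Fitzpatrick function of a maximal monotone operator is a *minimal* convex majorant of the duality product. Martínez-Legaz and Svaiter [11] proved the converse in reflexive Banach spaces. Marques Alves and Svaiter [9] took up the question in non-reflexive spaces and gave a partial extension.

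In this paper we describe all minimal majorants in the setting of [3]. They are the Fitzpatrick functions of decreasing sequences of sets which are maximal monotone in an asymptotic sense (Theorem 2.2). We then show that the converse proved in [11] fails in every non-reflexive Banach space and in every non-normable Fréchet space (Theorem 2.3).

Yang [15] and Boţ [1] recently showed that Rockafellar's sum theorem [14] does not extend to all Banach spaces, and Boţ's operator has a domain with non-convex closure. A negative answer to the above question in particular spaces can be derived from these examples (Remark 2.8). We prove that, for perturbations of finite rank, the sum theorem holds in every Hausdorff locally convex space once maximal monotone operators are replaced by minimal majorants (Theorem 2.4). For perturbations of infinite rank it can fail even in this form (Section 7).

## 2. Minimal functions and their enlargements

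Throughout, $X$ is a real Hausdorff locally convex space with topology $\tau$ and dual $X^*$, and $Z:=X\times X^*$. Operators are identified with their graphs. For $z=(x,x^*)$ and $w=(y,y^*)$ we write
$$\pi(z):=\langle x,x^*\rangle,\qquad z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle,$$
so that $\pi(z+w)=\pi(z)+z\cdot w+\pi(w)$. The *Fitzpatrick function* of an arbitrary set $E\subset Z$ is the convex function
$$\varphi_E(z):=\sup_{w\in E}\big(z\cdot w-\pi(w)\big)=\pi(z)-\inf_{w\in E}\pi(z-w).$$
The *monotone polar* of $E$ is $E^\mu:=\{\varphi_E\le\pi\}$. Thus $E$ is monotone when $E\subset E^\mu$, and maximal monotone when $E=E^\mu$. If $A$ is monotone, $A^\mu$ is the union and $A^{\mu\mu}$ is the intersection of its maximal monotone extensions [10].

Let $\mathcal H$ be the family of proper convex functions $h:Z\to\mathbb R\cup\{+\infty\}$ with $h\ge\pi$. No semi-continuity is required. A *minimal function* is a minimal element of $\mathcal H$ for the pointwise order. For $h\in\mathcal H$, let $\operatorname{ed}h$ be its effective domain and $D_h$ the projection of $\operatorname{ed}h$ on $X$. The *contact set* and the *enlargements* of $h$ are
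$$T_h:=\{h=\pi\},\qquad T_h^\varepsilon:=\{h\le\pi+\varepsilon\}.$$
If $A$ is maximal monotone and $h=\varphi_A$, then $T_h=A$, and $T_h^\varepsilon$ is the enlargement $A^\varepsilon$ of [4, 5]. Define
$$\Psi_h:=\inf_{\varepsilon>0}\varphi_{T_h^\varepsilon}=\lim_{\varepsilon\downarrow0}\varphi_{T_h^\varepsilon}.$$

**Definition 2.1.** A decreasing sequence $(E_k)$ of subsets of $Z$ is *asymptotically maximal monotone* if
$$\lim_{k\to\infty}\ \inf_{z,w\in E_k}\pi(z-w)=0\qquad\text{and}\qquad \inf_{w\in E_k}\pi(z-w)\le0\quad\forall z\in Z,\ \forall k.$$

A maximal monotone operator gives a constant sequence of this kind. Our main result is the following.

**Theorem 2.2.** *For a function $h$ on $Z$, the following are equivalent.*

1. *$h$ is a minimal function.*
2. *$h\in\mathcal H$ and $h=\Psi_h$.*
3. *$h=\lim_k\varphi_{E_k}$ for an asymptotically maximal monotone sequence $(E_k)$.*

The second theorem tells when sequences are really needed.

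**Theorem 2.3.** *For a Fréchet space $X$, the following are equivalent.*

1. *$X$ is isomorphic to a reflexive Banach space.*
2. *Every minimal function is the Fitzpatrick function of a maximal monotone operator.*
3. *Every minimal function has a non-empty contact set.*

Given a continuous linear map $L:X\to Y$ and operators $S$ on $X$ and $R$ on $Y$, we write
$$S+L^*RL:=\{(x,x^*+L^*y^*)\mid (x,x^*)\in S,\ (Lx,y^*)\in R\}.$$

**Theorem 2.4.** *Let $h$ be a minimal function, $L:X\to\mathbb R^d$ continuous and linear, and $B$ maximal monotone on $\mathbb R^d$. Assume that*
$$0\in\operatorname{int}\big(L(D_h)-\operatorname{conv}\operatorname{dom}B\big).\tag{1}$$
*Put $E_\varepsilon:=T_h^\varepsilon+L^*B^\varepsilon L$. Then $g:=\lim_{\varepsilon\downarrow0}\varphi_{E_\varepsilon}$ is a minimal function, and $T_g=T_h+L^*BL$.*

Sums of enlargements also appear in the extended sum of Revalski and Théra [13]. There one intersects their closures, whereas here we take their Fitzpatrick functions.

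We first relate these results to the two closures. An operator is *representable* if it equals $T_h$ for some $\tau\times w^*$ lower semi-continuous $h\in\mathcal H$. The smallest representable extension of a monotone operator $A$ is denoted by $\operatorname{cl}_R(A)$. By [3, Theorem 2.2 and its proof], if $\operatorname{cl}_R(A)\ne A^{\mu\mu}$, then $A^{\mu\mu}=\operatorname{ed}\varphi_A$ and this set is an affine maximal monotone operator. It follows that the additional minimal functions do not alter the polar or the polar closure.

**Corollary 2.5.** *Let $A\neq\emptyset$ be monotone, and let $\mathcal M$ be the family of minimal functions $h$ with $A\subset T_h$. Then*
$$A^\mu=\bigcup_{h\in\mathcal M}T_h,\qquad A^{\mu\mu}=\bigcap_{h\in\mathcal M}T_h .$$

*Proof.* Each $T_h$ is monotone, and $\mathcal M$ contains $\varphi_M$ for every maximal monotone $M\supset A$. So it suffices to prove that $A^{\mu\mu}\subset T_h$ for $h\in\mathcal M$.

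The function $h'(z):=\sup_w(z\cdot w-h(w))$ is convex and $\tau\times w^*$ lower semi-continuous. Since $h'\ge\varphi_{T_h^\varepsilon}-\varepsilon$, Theorem 2.2 gives $h'\ge h$. By Proposition 3.1, item 2, below, $h'\le\pi$ on $T_h$. Hence $T_h$ is representable, and it contains $\operatorname{cl}_R(A)$.

It remains to consider the case $\operatorname{cl}_R(A)\ne A^{\mu\mu}$. Then $h=\Psi_h\ge\varphi_A$ implies $\operatorname{ed}h\subset A^{\mu\mu}$. The function equal to $\pi$ on this affine monotone set, and to $+\infty$ elsewhere, belongs to $\mathcal H$ and lies below $h$. By minimality it equals $h$. □

The next two corollaries concern ordinary maximal monotone operators.

**Corollary 2.6.** *Let $A$ be maximal monotone on $X$, $B$ maximal monotone on $\mathbb R^d$, and $L:X\to\mathbb R^d$ continuous and linear, with $L(\operatorname{dom}A)\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$. Then*
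$$z\in A+L^*BL\iff\lim_{\varepsilon\downarrow0}\ \inf_{w\in A^\varepsilon+L^*B^\varepsilon L}\pi(z-w)\ge0 .$$

*Proof.* Apply Theorem 2.4 to $h=\varphi_A$. The limit equals $\pi(z)-g(z)$. □

**Corollary 2.7.** *If $A$ is maximal monotone and $\varepsilon>0$, then the weak closure of $\operatorname{dom}A^\varepsilon$ is convex and does not depend on $\varepsilon$.*

*Proof.* The convex set $D:=D_{\varphi_A}$ contains $\operatorname{dom}A^\varepsilon$. It suffices to show, for every continuous linear $L:X\to\mathbb R^d$, that $L(\operatorname{dom}A^\varepsilon)$ contains each point $y$ of the relative interior of $L(D)$. This is clear if $L(D)$ is a singleton. Otherwise, composing with a projection, we may assume that $y\in\operatorname{int}L(D)$. Take $B=\{y\}\times\mathbb R^d$, for which $B^\varepsilon=B$. Since $g\ge\pi$ in Theorem 2.4, the set $E_\varepsilon$ is non-empty. □

**Remark 2.8.** The domain of the operator in [1] misses a slab $\{|Lx|\le1\}$, with $L\in X^*$, and meets both sides of it. So Corollary 2.7 is false for $\varepsilon=0$. For that operator, Theorem 2.4 with $B=\{0\}\times\mathbb R$ produces a minimal function with empty contact set.

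## 3. Additional properties of the enlargements

We will often use the identity
$$\pi\big((1-t)z+tw-y\big)=(1-t)\pi(z-y)+t\pi(w-y)-t(1-t)\pi(z-w).\tag{2}$$
For $h\in\mathcal H$ put $\rho_h:=\sqrt{h-\pi}$. The subscript is dropped when $h$ is understood. The following facts are elementary. Item 2 goes back to [5] for enlargements of operators, and item 5 to [11].

**Proposition 3.1.** *Let $h\in\mathcal H$.*

1. *For $z,w\in\operatorname{ed}h$ and $t\in[0,1]$,*
$$\rho\big((1-t)z+tw\big)^2\le(1-t)\rho(z)^2+t\rho(w)^2+t(1-t)\pi(z-w).$$
2. *For $z,w\in\operatorname{ed}h$ we have $\pi(z-w)\ge-(\rho(z)+\rho(w))^2$. In particular, if $z\in T_h$, then $z\cdot w-h(w)\le\pi(z)$ for all $w$.*
3. *If $h$ is minimal, $y\in Z$, $\kappa\ge0$ and $\pi(y-w)\ge-(\kappa+\rho(w))^2$ for all $w\in\operatorname{ed}h$, then $\rho(y)\le\kappa$.*
4. *If $g\in\mathcal H$ and $g\le h$, then $\Psi_h\le\Psi_g\le g$.*
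5. *$h$ majorizes a minimal function.*
6. *For $z_0\in Z$, the function $\pi+\rho(\cdot+z_0)^2$ belongs to $\mathcal H$. Its enlargements are the sets $T_h^\varepsilon-z_0$.*

*Proof.* Item 1 follows from (2) and convexity. Item 2 follows from item 1, because for $a,b\ge0$
$$\inf_{0<t<1}\Big(\frac{a^2}{t}+\frac{b^2}{1-t}\Big)=(a+b)^2 .$$
Under the hypothesis of item 3, this formula and (2) show that every segment joining $(y,\pi(y)+\kappa^2)$ to the epigraph of $h$ lies in the epigraph of $\pi$. The union of these segments is convex. It defines $g\in\mathcal H$ with $g\le h$ and $g(y)\le\pi(y)+\kappa^2$, and minimality gives $g=h$.

For item 4, note that $T_h^\varepsilon\subset T_g^\varepsilon$, and that $\varphi_{T_g^\varepsilon}\le\pi+(\rho_g+\sqrt\varepsilon)^2$ by item 2. Item 5 follows from Zorn's lemma, since the infimum of a chain in $\mathcal H$ belongs to $\mathcal H$. The function in item 6 differs from $h(\cdot+z_0)$ by an affine function. □

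Item 6 allows us to move any given point to the origin. We will say that $h\in\mathcal H$ is *complete* if $\Psi_h\ge\pi$, that is, if
$$\inf_{w\in T_h^\varepsilon}\pi(z-w)\le0\qquad\forall z\in Z,\ \forall\varepsilon>0 .$$
In that case $\Psi_h$, a decreasing limit of convex functions, belongs to $\mathcal H$. By item 4 it is the least element of $\mathcal H$ below $h$.

## 4. Auxiliary results and proof of Theorem 2.2

No compactness is available, so we replace the constraint $w\in T_h^\varepsilon$ by a penalty. Consider the condition
$$\inf_{w\in\operatorname{ed}h}\big(\pi(z-w)+\Lambda\rho(w)^2\big)\le0\qquad\forall z\in Z,\ \forall\Lambda\ge2 .\tag{3}$$
The first lemma shows that a failure of (3) for a large penalty implies a failure for a much smaller one.

**Lemma 4.1.** *Let $h\in\mathcal H$, and suppose that the inequality in (3) fails for some $z$ and $\Lambda$. Then there is $c>0$ such that, for every $\kappa>0$, some $y\in\operatorname{conv}(\{z\}\cup\operatorname{ed}h)$ satisfies*
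$$\pi(y-w)+\rho(w)^2+\kappa\rho(w)\ge c\qquad\forall w\in\operatorname{ed}h .\tag{4}$$

*Proof.* Assume that $z=0$. Let $F:=\pi+\Lambda\rho^2=\Lambda h-(\Lambda-1)\pi$ and $m:=\inf F\in(0,\infty)$. Given $\delta\in(0,1)$, choose $w_0$ with $F(w_0)\le m+\delta^2$, and put
$$y:=(1-1/\Lambda)w_0,\qquad\rho_0:=\rho(w_0).$$
For $w\in\operatorname{ed}h$ and $t\in(0,1]$, convexity of $h$ gives
$$
\begin{aligned}
-\delta^2&\le F\big(w_0+t(w-w_0)\big)-F(w_0)\\
&\le\Lambda t\big(h(w)-h(w_0)\big)-(\Lambda-1)\big(t\,w_0\cdot(w-w_0)+t^2\pi(w-w_0)\big).
\end{aligned}
$$
Divide by $\Lambda t$ and use Proposition 3.1, item 2, to get
$$y\cdot(w-w_0)-h(w)+h(w_0)\le\delta^2/t+t\big(\rho(w)+\rho_0\big)^2 .$$
For $t=\delta/(1+\rho(w)+\rho_0)$, the right-hand side is at most $2\delta(1+\rho(w)+\rho_0)$. Since $\pi(y-w)+\rho(w)^2=\pi(y)-y\cdot w+h(w)$, we obtain
$$\pi(y-w)+\rho(w)^2+2\delta\rho(w)\ge\pi(y-w_0)+\rho_0^2-2\delta\rho_0-2\delta .$$
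Moreover,
$$\pi(y-w_0)=\frac{\pi(w_0)}{\Lambda^2}\ge\frac{m-\Lambda\rho_0^2}{\Lambda^2}\ge\frac m{\Lambda^2}-\frac{\rho_0^2}2 .$$
So the right-hand side of the previous inequality is at least $m/\Lambda^2-2\delta^2-2\delta$. Take $c:=m/(2\Lambda^2)$ and $\delta$ small. □

The second lemma returns from the penalty to the enlargements.

**Lemma 4.2.** *If $h\in\mathcal H$ satisfies (3), then $h$ is complete.*

*Proof.* Write $m(z):=\lim_{\varepsilon\downarrow0}\inf_{w\in T_h^\varepsilon}\pi(z-w)$. The limit is increasing, and we must show that $m\le0$.

Call $y$ *tame* if there is a constant $C$ with $\pi(y-w)\ge-3\rho(w)^2-C$ on $\operatorname{ed}h$. For such a point, use (3) to choose $w_\Lambda$ with
$$\pi(y-w_\Lambda)+\Lambda\rho(w_\Lambda)^2\le1/\Lambda .$$
Then $(\Lambda-3)\rho(w_\Lambda)^2\le C+1$ and $\pi(y-w_\Lambda)\le1/\Lambda$. Letting $\Lambda\to\infty$, we see that $m(y)\le0$. Points of $\operatorname{ed}h$ are tame by Proposition 3.1, item 2. In particular, $T_h^\varepsilon\ne\emptyset$ for all $\varepsilon>0$.

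Suppose now that $m$ is positive at some point, which we take to be $0$. Fix $\varepsilon>0$ such that $\pi\ge0$ on $T_h^\varepsilon$. For $0<\eta\le\varepsilon/2$ and $w_0\in T_h^\eta$, put
$$p:=\pi(w_0)\ge0,\qquad\theta:=\frac{\varepsilon}{\varepsilon+2p},\qquad y:=(1-\theta)w_0 .$$

We claim that $y$ is tame. Let $w\in\operatorname{ed}h$, and let $a$ and $b$ be the positive and negative parts of $\pi(w-w_0)$. By Proposition 3.1, item 2, we have $b\le2\rho(w)^2+\varepsilon$. Put
$$t:=\frac{\varepsilon}{2(\rho(w)^2+a+\varepsilon)} .$$
By item 1 of the same proposition, $(1-t)w_0+tw\in T_h^\varepsilon$. Hence (2) gives $0\le p+t\pi(w)+tb$, that is,
$$\pi(w)\ge-b-\frac{2p}{\varepsilon}\big(\rho(w)^2+a+\varepsilon\big).$$
Using (2) again, and $2p\theta/\varepsilon=1-\theta$, we get
$$
\begin{aligned}
\pi(y-w)&=(1-\theta)(a-b)+\theta\pi(w)-\theta(1-\theta)p\\
&\ge-b-\rho(w)^2-\varepsilon-p\ \ge\ -3\rho(w)^2-2\varepsilon-p .
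\end{aligned}
$$
This proves the claim.

Let $w$ range over smaller and smaller enlargements in the equality just written. By Proposition 3.1, item 2,
$$0\ge m(y)\ge-\eta+\theta\,m(0)-\theta(1-\theta)p .$$
In particular $m(0)$ is finite, so we can choose $w_0\in T_h^\eta$ with $p\le m(0)+\eta$. Then
$$\theta^2m(0)\le2\eta,\qquad\theta\ge\frac{\varepsilon}{\varepsilon+2m(0)+2\eta}.$$
These inequalities are incompatible for small $\eta$. □

*Proof of Theorem 2.2.* Let $h$ be minimal, and suppose that (3) fails. Take $c$ from Lemma 4.1, choose $\kappa>0$ with $2\kappa^2<c$, and let $y$ satisfy (4). By Proposition 3.1, item 3, we have $\rho(y)\le\kappa$. Then (4) with $w=y$ gives $c\le2\kappa^2$, a contradiction. So (3) holds, and $h$ is complete by Lemma 4.2. Since $\Psi_h\in\mathcal H$ and $\Psi_h\le h$, we get $h=\Psi_h$.

Conversely, if $h=\Psi_h$ and $g\in\mathcal H$ lies below $h$, then $h=\Psi_h\le g$ by Proposition 3.1, item 4. Thus statements 1 and 2 are equivalent.

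If statement 2 holds, then the sequence $E_k:=T_h^{1/k}$ is asymptotically maximal monotone, by completeness and Proposition 3.1, item 2. This gives statement 3.

Finally, assume statement 3. Then $h$ is convex and $h\ge\pi$. Given $\varepsilon>0$, for large $k$ we have $h\le\varphi_{E_k}\le\pi+\varepsilon$ on the non-empty set $E_k$. Hence $h\in\mathcal H$ and $\varphi_{T_h^\varepsilon}\ge\varphi_{E_k}\ge h$. Therefore $\Psi_h\ge h$, and equality holds by Proposition 3.1, item 4. □

## 5. Auxiliary results and proof of Theorem 2.3

Let $X$ be a non-reflexive Banach space. By a theorem of James [8], there are a sequence $(x_n)$ in the unit ball of $X$ and a bounded sequence $(f_n)$ in $X^*$ such that
$$f_m(x_n)=1\quad(m\le n),\qquad f_m(x_n)=0\quad(m>n).$$
Let $P$ be the closed convex cone generated by the $x_n$. It is separable, each $f_n$ is non-negative on $P$, and $f_n(x)\to0$ for every $x\in P$.

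**Lemma 5.1.** *There are bounded sets $F_1,F_2,\ldots\subset P\times X^*$ such that, for every $k$:*

1. *$F_k$ is monotone;*
2. *$\pi(a-a')\ge-2-2\cdot4^{-k}$ whenever $a\in F_k$ and $a'\in F_1\cup\dots\cup F_{k-1}$;*
3. *if $z=(x,x^*)\in P\times X^*$ and $\|x\|,\|x^*\|\le k$, then $\pi(z-a)<-1$ for some $a\in F_1\cup\dots\cup F_k$.*

*Proof.* Suppose that $F_1,\dots,F_{k-1}$ have been constructed, and let $F$ be their union. Let $U$ be the set of points $z=(x,x^*)\in P\times X^*$ such that $\|x\|,\|x^*\|\le k$ and $\pi(z-a)\ge-1$ for all $a\in F$. If $U$ is empty, take $F_k=\emptyset$. Otherwise choose $z_j=(\xi_j,\xi_j^*)\in U$, $j\in\mathbb N$, such that $(\xi_j)$ is dense in the projection of $U$ on $X$.

Let $R\ge k$ bound the norms of the second components of the points of $F$, and put
$$\delta:=4^{-k},\qquad t:=\frac{\delta}{4R},\qquad\alpha:=1+\delta,\qquad\beta:=4k^2+2 .$$
Choose $n_1<n_2<\cdots$ so that the functionals
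$$g_j:=(\alpha f_{n_j}+\beta f_{n_j+1})/t$$
satisfy $g_j(\xi_j)\le\delta/2$. Define
$$u_j:=(tx_{n_j},-g_j),\qquad a_j:=z_j+u_j,\qquad F_k:=\{a_j\mid j\in\mathbb N\}.$$
This is a bounded subset of $P\times X^*$, and
$$\pi(u_j)=-\alpha,\qquad\pi(u_i-u_j)=\beta-\alpha\quad(i\ne j).$$

If $w=(y,y^*)\in P\times X^*$ and $\|y^*\|\le R$, then
$$u_j\cdot(z_j-w)=t\langle x_{n_j},\xi_j^*-y^*\rangle+g_j(y)-g_j(\xi_j).$$
The first term has modulus at most $\delta/2$, and $g_j(y)\ge0$. With $C:=\sup_j\|g_j\|$, it follows that
$$-\delta\le u_j\cdot(z_j-w)\le\delta/2+C\|y-\xi_j\| .\tag{5}$$

For $i\ne j$, the lower bound in (5) gives
$$
\begin{aligned}
\pi(a_i-a_j)&=\pi(z_i-z_j)+u_i\cdot(z_i-z_j)+u_j\cdot(z_j-z_i)+\beta-\alpha\\
&\ge-4k^2-2\delta+\beta-\alpha\ge0 .
\end{aligned}
$$
For $a'\in F$, it gives
$$\pi(a_j-a')=\pi(z_j-a')+u_j\cdot(z_j-a')-\alpha\ge-2-2\delta .$$
This proves items 1 and 2.

Item 3 needs to be checked only for $z=(x,x^*)\in U$. The upper bound in (5) gives
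$$\pi(a_j-z)\le(2k+C)\|x-\xi_j\|-1-\delta/2,$$
which is less than $-1$ for a suitable $j$. □

*Proof of Theorem 2.3.* Statement 1 implies statement 2 by [11, Theorem 5], and statement 2 clearly implies statement 3. It remains to find a minimal function with empty contact set when statement 1 fails.

Suppose first that $X$ is a non-reflexive Banach space. Let $P^\circ:=\{p^*\in X^*\mid p^*\le0\text{ on }P\}$, and define
$$h_0(z):=\inf\Big\{1+\sum_i\lambda_i\pi(a_i)\ \Big|\ z=\sum_i\lambda_ia_i+(0,p^*)\Big\}.$$
Here the infimum runs over all $p^*\in P^\circ$ and all finite convex combinations of points $a_i\in\bigcup_kF_k$. This function is convex, and it is not identically $+\infty$ because $F_1\ne\emptyset$.

We check that $h_0\ge\pi$. In a representation of $z$ as above, assign each $a_i$ to one set $F_k$ containing it. Let $s_k$ be the total weight assigned to $F_k$. Since the first component of $z$ lies in $P$, we have $\pi(z)\le\pi(\sum\lambda_ia_i)$. Therefore
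$$
\begin{aligned}
1+\sum_i\lambda_i\pi(a_i)-\pi(z)&\ge1+\frac12\sum_{i,l}\lambda_i\lambda_l\,\pi(a_i-a_l)\\
&\ge1-\sum_{j<k}(2+2\cdot4^{-k})s_js_k\\
&=\sum_ks_k^2-2\sum_{j<k}4^{-k}s_js_k .
\end{aligned}
$$
Since $\sum_k(k-1)4^{-k}=1/9$, the last expression is at least $\frac79\max_ks_k^2$. Thus $h_0\in\mathcal H$.

Let $h\le h_0$ be minimal, and suppose that $z=(x,x^*)\in T_h$. Proposition 3.1, item 2, applied with $w=a+(0,p^*)$, gives
$$\pi(z-a)\ge-1+\langle x,p^*\rangle\qquad\forall a\in\textstyle\bigcup_kF_k,\ \forall p^*\in P^\circ .$$
As $P^\circ$ is a cone, the bipolar theorem yields $x\in P$. The case $p^*=0$ then contradicts Lemma 5.1, item 3. Hence $T_h=\emptyset$.

Suppose now that $X$ is not normable. Here we use a convex function without subgradients, a phenomenon first observed in [2]. By Eidelheit's theorem [12, Chapter 26], there is a continuous linear surjection $Q:X\to\mathbb R^{\mathbb N}$, and it is open. The function
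$$f(x):=\sum_n\exp\big((Qx)_n\big)$$
is proper, convex and lower semi-continuous. A subgradient of $f$ would vanish on $\ker Q$, so it would be a finite combination of the coordinates of $Q$. This is impossible, because the derivative of the sum with respect to each coordinate is positive.

Let $h$ be a minimal function below $(y,y^*)\mapsto f(y)+f^*(y^*)$. If $(x,x^*)\in T_h$, then Proposition 3.1, item 2, and the Fenchel–Moreau theorem give $f(x)+f^*(x^*)\le\langle x,x^*\rangle$. So $x^*$ would be a subgradient of $f$. Again $T_h=\emptyset$. □

## 6. Auxiliary results and proof of Theorem 2.4

The main step is that completeness survives one linear constraint.

**Lemma 6.1.** *Let $h\in\mathcal H$ be complete. Let $u\in Z$ satisfy $\pi(u)=0$, and assume that $w\mapsto u\cdot w$ takes both signs on $\operatorname{ed}h$. Then the function*
$$h_u(z):=\begin{cases}\inf_{t\in\mathbb R}h(z+tu)&\text{if }u\cdot z=0,\\+\infty&\text{otherwise}\end{cases}$$
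*belongs to $\mathcal H$ and is complete.*

*Proof.* The convex set $\operatorname{ed}h$ meets the hyperplane $\{u\cdot z=0\}$, on which $\pi(z+tu)=\pi(z)$. Hence $h_u\in\mathcal H$. By Lemma 4.2, it suffices to verify (3) for $h_u$. If $u\cdot z\ne0$, the infimum in (3) is $-\infty$, as we see on replacing $w$ by $w+tu$.

Suppose that (3) fails at a point of the hyperplane. Apply Lemma 4.1 to $h_u$ with $\kappa=1$. The resulting point lies in the hyperplane, and we move it to the origin. We obtain $c>0$ such that
$$r+\sqrt{r-\pi(w)}\ge c\qquad\text{whenever }u\cdot w=0\text{ and }h(w)\le r<\infty .\tag{6}$$
Fix $\eta>0$ so small that
$$\sqrt{2\eta}\le\frac c4,\qquad\frac{36\eta}{c^2}\le\frac c2,\qquad2\eta<\frac{c}{4(1+3/c)^2}.\tag{7}$$
We will find a point at which $\varphi_{T_h^\eta}<\pi$, contradicting completeness.

On $Z\times\mathbb R^2$ consider the symmetric bilinear form
$$[(z,s,r),(z',s',r')]:=sr'+s'r-z\cdot z' .$$
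For $w\in T_h^\eta$ put $\hat w:=(w,1,\pi(w)+2\eta)$. By Proposition 3.1, item 2,
$$[\hat w,\hat w']=\pi(w-w')+4\eta\ge0 .\tag{8}$$
Let $\mathcal P$ and $\mathcal N$ be the sets of vectors $\hat w/|u\cdot w|$, where $w\in T_h^\eta$ and $u\cdot w$ is respectively positive or negative.

Both sets are non-empty. Indeed, suppose that $u\cdot w\ge0$ on $T_h^\eta$, and take $z\in\operatorname{ed}h$ with $u\cdot z<0$. For $t\geq0$ we have $\varphi_{T_h^\eta}(z-tu)\le\varphi_{T_h^\eta}(z)<\infty$, while $\pi(z-tu)\to\infty$ as $t\to\infty$. This contradicts completeness. The other sign is treated in the same way.

Put $v:=(0,1,-c/2)$ and $\ell:=-[v,\cdot\,]$, so that $[v,v]=-c$. For $p\in\mathcal P$ and $n\in\mathcal N$, we can write $p+n=s(w,1,r)$ with $s>0$, $u\cdot w=0$ and $h(w)\le r$. Then $\ell(p+n)=s(c/2-r)$, and
$$2s^2\big(r-\pi(w)\big)=[p+n,p+n]\le4\eta s^2+2[p,n].\tag{9}$$
Combining (6), (7) and (9), we get
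$$\ell(p+n)+cs/4\le\sqrt{[p,n]} .\tag{10}$$

We next modify $v$ to a vector $v'$ satisfying
$$[v',p+n]\ge0\quad\forall p\in\mathcal P,\ n\in\mathcal N,\qquad[v',v']\le-c/2 .\tag{11}$$
If $\ell(p+n)\le0$ for all pairs, take $v':=v$. Otherwise let $k$ be the supremum of $\ell(p+n)/\sqrt{[p,n]}$ over the pairs with $\ell(p+n)>0$. By (10), $0<k\le1$. Choose such a pair $(p_1,n_1)$ for which $\ell_1:=\ell(p_1+n_1)$ satisfies $2\ell_1^2\ge k^2[p_1,n_1]$, and put
$$\nu:=\frac{k^2}{2\ell_1},\qquad v':=v+\nu(p_1+n_1).$$
If $\ell(p+n)>0$, then exchanging $n$ and $n_1$ and using (8) gives
$$
\begin{aligned}
4\ell_1\,\ell(p+n)&\le\big(\ell(p+n_1)+\ell(p_1+n)\big)^2\\
&\le2k^2\big([p,n_1]+[p_1,n]\big)\le2k^2[p+n,p_1+n_1].
\end{aligned}
$$
Hence $[v',p+n]\ge0$. If $\ell(p+n)\le0$, the same conclusion is immediate from (8).

Let $s_1$ be the middle coordinate of $p_1+n_1$. By (10), $\nu s_1\le2\sqrt2\,k/c\le3/c$. So (9) and (7) give
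$$[v',v']\le-c-k^2+2\nu^2[p_1,n_1]+4\eta(\nu s_1)^2\le-c+\frac{36\eta}{c^2}\le-\frac c2 .$$
This proves (11).

In both cases $v'=s'(y,1,r')$, with $1\le s'\le1+3/c$ and $u\cdot y=0$. By (11) and (7), we have $r'+2\eta<\pi(y)$. By (11), there is also a real number $t$ such that
$$-[v',n]\le t\le[v',p]\qquad\forall p\in\mathcal P,\ n\in\mathcal N .$$
Thus $[v'+t(u,0,0),\hat w]\ge0$ for all $w\in T_h^\eta$ with $u\cdot w\ne0$. If $u\cdot w=0$, then (6) and (7) give $[v,\hat w]\ge0$, and the same inequality follows from (8).

For $y':=y+(t/s')u$, these inequalities say that
$$\varphi_{T_h^\eta}(y')\le r'+2\eta<\pi(y)=\pi(y').$$
This is the desired contradiction. □

*Proof of Theorem 2.4.* We work first on the space $X\times\mathbb R^d$. The function
$$H\big((x,y),(x^*,y^*)\big):=h(x,x^*)+\varphi_B(y,y^*)$$
is complete, because $T_H^\varepsilon\supset T_h^\varepsilon\times B$ and $h$ is complete by Theorem 2.2.

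Let $u_i:=((0,0),(L^*e_i,-e_i))$ for $i=1,\dots,d$. Then $\pi(u_i)=0$ and $u_i\cdot u_j=0$, and pairing with $u_i$ gives the $i$-th coordinate of $Lx-y$. By (1), the values of $Lx-y$ on $\operatorname{ed}H$ fill a neighbourhood of $0$. We can therefore apply Lemma 6.1 successively to $u_1,\dots,u_d$. We obtain a complete function $H'$, which is $+\infty$ where $Lx\ne y$ and is given elsewhere by
$$H'(w)=\inf\{H(w+u)\mid u\in\operatorname{span}(u_1,\dots,u_d)\}.$$

Fix $z=(x_0,x_0^*)\in Z$ and $\varepsilon>0$, and let $\tilde z:=((x_0,Lx_0),(x_0^*,0))$. There is $w\in T_{H'}^{\varepsilon/2}$ with $\pi(\tilde z-w)\le\varepsilon$. Adding a combination of the $u_i$ to $w$ does not change $\pi(\tilde z-w)$, so we may assume that $w=((x,Lx),(x^*,y^*))\in T_H^\varepsilon$. Then $(x,x^*+L^*y^*)\in E_\varepsilon$ and
$$\langle x_0-x,\ x_0^*-x^*-L^*y^*\rangle=\pi(\tilde z-w)\le\varepsilon .$$
Since the sets $E_\varepsilon$ shrink as $\varepsilon\downarrow0$, it follows that $\inf_{E_\varepsilon}\pi(z-\cdot)\le0$ for every $\varepsilon>0$. By Proposition 3.1, item 2, we also have $\pi(w-w')\ge-8\varepsilon$ for $w,w'\in E_\varepsilon$. So $(E_{1/k})$ is asymptotically maximal monotone, and $g$ is minimal by Theorem 2.2. The same bound shows that
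$$T_h+L^*BL\subset\bigcap_{\varepsilon>0} E_\varepsilon\subset T_g .$$

For the reverse inclusion, let $z=(x_0,x_0^*)\in T_g$. Applying Proposition 3.1, item 2, to $h$ and to $\varphi_B$, we find
$$g(x,x^*+L^*y^*)\le h(x,x^*)+\varphi_B(Lx,y^*).$$
Applying it to $g$, we deduce that the convex function
$$\Gamma:=h(x,x^*)+\varphi_B(y,y^*)-\langle x_0,x^*+L^*y^*\rangle-\langle x-x_0,x_0^*\rangle$$
is non-negative where $Lx=y$. The convex function $\zeta\mapsto\inf\{\Gamma\mid Lx-y=\zeta\}$ is thus non-negative at $0$, and by (1) it is finite near $0$. Let $-\lambda$ be a subgradient at $0$. Then $\Gamma+\langle Lx-y,\lambda\rangle\ge0$ everywhere.

With $z_1:=(x_0,x_0^*-L^*\lambda)$ and $z_2:=(Lx_0,\lambda)$, this inequality reads
$$\pi(z_1-w_1)+(h-\pi)(w_1)+\pi(z_2-w_2)+(\varphi_B-\pi)(w_2)\ge0\qquad\forall w_1,w_2 .$$
Take the infimum over $w_1\in T_h^\varepsilon$ and $w_2\in B$, and let $\varepsilon\downarrow0$. Since $h=\Psi_h$, we get
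$$(\pi-h)(z_1)+(\pi-\varphi_B)(z_2)\ge0 .$$
Hence $z_1\in T_h$ and $z_2\in B$, so $z\in T_h+L^*BL$. □

## 7. On perturbations of infinite rank

Theorem 2.4 and Corollary 2.6 become false if $\mathbb R^d$ is replaced by $\ell^2$. The triangular operator used below goes back to Gossez [7], and the use of infinitely many blocks is taken from [15, 1].

**Proposition 7.1.** *Let $X=c_0\times\ell^2$, let $L:X\to\ell^2$ be the projection, and let $B$ be the normal cone operator of the closed unit ball of $\ell^2$. There are a maximal monotone operator $A$ on $X$, with $(0,0)\in A$, and a point $z_0$ such that*
$$\pi(z_0-w)\ge3\qquad\forall w\in A^\varepsilon+L^*B^\varepsilon L,\quad 0\le\varepsilon\le1 .$$

*Proof.* Index $c_0$ and its dual $\ell^1$ by the pairs $(j,n)$ with $j\ge0$ and $n\ge1$. For $a\in\ell^1$, define the summable sequence $s(a)=(s_j(a))_{j\ge0}$ and the element $Ga\in c_0$ by
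$$s_j(a):=\sum_na_{j,n},\qquad(Ga)_{j,n}:=\sigma_j\Big(a_{j,n}+2\sum_{k>n}a_{j,k}\Big),$$
where $\sigma_0=1$ and $\sigma_j=-1$ for $j\ge1$. Every summable sequence is of the form $s(a)$, and
$$\langle Ga,a'\rangle+\langle Ga',a\rangle=2b\big(s(a),s(a')\big),\qquad b(s,s'):=s_0s_0'-\sum_{j\ge1}s_js_j' .\tag{12}$$

Put $\gamma_j:=(-1)^j/(4j)$ for $j\ge1$. Let $\Pi$ be the space of summable sequences with $s_0=\sum_{j\ge1}\gamma_js_j$. Since $\sum\gamma_j^2<1/2$, the form $-b$ is an inner product on $\Pi$, and
$$s_0^2\le-b(s,s)\qquad\forall s\in\Pi .\tag{13}$$
For $n\ge1$ let $c_n:=(1-\sum_{1\le j<n}\gamma_j^2)^{-1}$ and
$$q_n:=e_n+c_n\gamma_n\Big(e_0+\sum_{1\le j<n}\gamma_je_j\Big)\in\Pi .$$
For every summable $s$,
$$-b(s,q_n)=s_n+c_n\gamma_n\Big(\sum_{1\le j<n}\gamma_js_j-s_0\Big).\tag{14}$$
Hence the $q_n$ are mutually orthogonal. They span the finitely supported elements of $\Pi$, which are dense for the inner product. Let $p_n$ be their normalizations, and put $\beta_n(s):=-b(s,p_n)$. Then $-b(s,s)=\sum_n\beta_n(s)^2$ on $\Pi$.

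We claim that a summable sequence $s$ with $\beta_n(s)\ge0$ for all $n$ belongs to $\Pi$. Otherwise the bracket in (14) has a non-zero limit. Then $ns_n$ is bounded below by a positive constant for all large $n$ of one parity, contradicting summability.

Define
$$A:=\big\{\big((Ga,y),(a,y)\big)\ \big|\ a\in\ell^1,\ y\in\ell^2,\ \beta_n(s(a))=|y_n|\ \ \forall n\big\}.$$
By the claim and (12), the value of $\pi$ at the difference of two points of $A$ is
$$\sum_n\big((y_n-y_n')^2-(|y_n|-|y_n'|)^2\big)\ge0 .$$
So $A$ is monotone. It is also a cone, containing the origin, on which $\pi$ vanishes.

Let $\varepsilon\ge0$, and suppose that $z=((x,y),(a,y^*))$ satisfies $\pi(z-z')\ge-\varepsilon$ for all $z'\in A$. Then $\pi(z)\ge-\varepsilon$, and $z\cdot z'\le0$ for all $z'\in A$.

First test with the points $z'$ for which $s(a')=0$ and $y'=0$. By (12), $\langle x-Ga,a'\rangle=0$. So $x-Ga\in c_0$ is constant on each block, and therefore $x=Ga$. Next test with $s(a')=p_n$ and $y'=\pm e_n$. Writing $\beta_n:=\beta_n(s(a))$, we get $2\beta_n\ge|y_n+y_n^*|$. By the claim, $s(a)\in\Pi$, and so
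$$\varepsilon\ge-\pi(z)=\sum_n\beta_n^2-\langle y,y^*\rangle=\sum_n\Big(\beta_n^2-\frac{(y_n+y_n^*)^2}4\Big)+\frac{\|y-y^*\|^2}4 .\tag{15}$$
All terms on the right are non-negative. For $\varepsilon=0$ this forces $z\in A$, so $A$ is maximal monotone.

Finally, let $\varepsilon\le1$ and $w=z+(0,L^*v^*)$, where $z\in A^\varepsilon$ is as above and $(y,v^*)\in B^\varepsilon$. The domain of $B^\varepsilon$ is the closed unit ball, so $\|y\|\le1$. By (15), $\|y^*\|\le3$ and $\sum\beta_n^2\le4$. By (13), $|s_0(a)|\le2$. Moreover,
$$\pi(w)=\pi(z)+\langle y,v^*\rangle\ge-2,$$
because both $A$ and $B$ contain the origin. Take $z_0:=((Ga_0,0),(a_0,0))$ with $s(a_0)=5e_0$. Then
$$\pi(z_0-w)=25-10\,s_0(a)+\pi(w)\ge3 .\qquad\square$$
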